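# Brézis-Haraux-type approximation for precompositions on separable spaces: the exact condition on the linear operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:X\to Y$ be a linear continuous mapping between Banach spaces. Boţ, Grad and Wanka showed that, for reflexive $X$, the sets $R(A^*\circ T\circ A)$ and $A^*(R(T))$ have the same closure and the same interior whenever $T$ is $3^*$-monotone and $A^*\circ T\circ A$ is maximal monotone. For separable $X$ we determine all the mappings $A$ with this property. They are the surjective ones and those satisfying $A^{**}(X^{**})=A(X)$. The sufficiency needs no separability. The necessity comes from a maximal monotone operator $T$ with bounded domain whose precomposition is maximal monotone and has a countably infinite, uniformly discrete range. This occurs even for some compact mappings into a Hilbert space. As a special case, every separable non-reflexive Banach space carries a maximal monotone operator with a countable graph.

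**Keywords.** Maximal monotone operator, $3^*$-monotone operator, Brézis-Haraux-type approximation, non-reflexive Banach space

## 1 Introduction

Brézis and Haraux ([5]) proved that in a Hilbert space the range of a maximal monotone sum of two $3^*$-monotone operators has the same closure and interior as the sum of their ranges. Riahi ([13]) studied this question in general Banach spaces, and Pennanen ([11]) treated the precomposition $T_A=A^*\circ T\circ A$ with a linear continuous mapping $A:X\to Y$ between reflexive spaces. Boţ, Grad and Wanka ([4, Corollary 2]) obtained
$$\operatorname{cl}(A^*(R(T)))=\operatorname{cl}(R(T_A)),\qquad \operatorname{int}(A^*(R(T)))=\operatorname{int}(R(T_A)) \tag{1}$$
for every $3^*$-monotone $T$ with $T_A$ maximal monotone, assuming only $X$ reflexive. For arbitrary $X$ they proved the first equality when $T_A$ is of Gossez type $(D)$ ([4, Theorem 3]). These statements involve no constraint qualification. We ask how far the reflexivity of $X$ can be relaxed when nothing but maximality is known about $T_A$.

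Some obstructions are known. Gossez ([8], [9]) gave a coercive maximal monotone operator on $\ell^1$ whose range has a non-convex closure. Maximal monotone operators not of type $(D)$ exist on spaces containing $c_0$, $\ell^1$, the James space or its dual ([1], [6]), and on non-reflexive spaces the range of a subdifferential can have a non-convex interior ([2]). Recently Yang ([15]) disproved Rockafellar's sum conjecture on spaces having $c_0$ or $\ell^1$ as a subspace or a quotient. Boţ ([3]) simplified the example and exhibited a maximal monotone operator whose domain has a non-convex closure. These results do not decide (1) for a prescribed $A$. The difficulty is that all the values of $T_A$ must lie in the image of $A^*$, which may be $\sigma$-compact, while maximality is required in the whole of $X\times X^*$.

We prove that, for separable $X$, (1) holds for all $T$ as above if and only if
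$$\operatorname{Im}(A)=Y\quad\text{or}\quad \operatorname{Im}(A^{**})=\operatorname{Im}(A).$$
Thus it holds for the embedding of $\ell^1$ into $\ell^2$ and fails for the embedding of $C[0,1]$ into $L^2(0,1)$. The condition is sufficient for arbitrary $X$, and we leave its necessity for non-separable $X$ open. When $A$ is injective, the operator $T_A$ in our counterexample has a countable graph. We know of no earlier maximal monotone operator on a non-zero Banach space with this property.

Two ingredients come from earlier work. Triangular pairings between a sequence of vectors and a sequence of functionals go back to James ([10]). They underlie the examples in [8], [15] and [3], and the last two papers use infinitely many of them to exclude points from a maximal monotone graph. Our sufficiency proof adapts the Fenchel duality argument of Simons and Zălinescu ([14]).

Section 2 collects notation and auxiliary results, and Section 3 contains the construction. In Section 4 we prove the characterization and discuss sums of two operators. A short summary ends the paper.

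## 2 Preliminaries

All spaces are real Banach spaces, identified with their canonical images in their biduals. The closed unit ball of $X$ is $B_X$, and closures and interiors refer to the norm unless otherwise stated. The domain, range and graph of $T:Y\to2^{Y^*}$ are $D(T)$, $R(T)$ and $G(T)$. A pair $(y,y^*)$ is *monotonically related* to $M\subseteq Y\times Y^*$ if $\langle y^*-v^*,y-v\rangle\ge0$ for all $(v,v^*)\in M$. A set, or the operator having it as graph, is *monotone* if all its elements are monotonically related to it. It is *maximal monotone* if it also contains every pair monotonically related to it.

Throughout, $A:X\to Y$ is linear and continuous and $T_A=A^*\circ T\circ A$. If $T$ is monotone, so is $T_A$. One always has $R(T_A)\subseteq A^*(R(T))$.

**Definition 1.** ([5]) A monotone operator $T$ is *$3^*$-monotone* if for all $v\in D(T)$ and $v^*\in R(T)$ one has $\inf_{(y,y^*)\in G(T)}\langle y^*-v^*,y-v\rangle>-\infty$.

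**Definition 2.** The mapping $A$ has *property $(BH)$* if (1) holds for every $3^*$-monotone $T:Y\to2^{Y^*}$ such that $T_A$ is maximal monotone.

**Proposition 1.** ([4, Corollary 2]) *If $X$ is reflexive, then $A$ has property $(BH)$.*

**Proposition 2.** ([7]) *Let $S:X\to2^{X^*}$ be maximal monotone. Its Fitzpatrick function*
$$\varphi_S(x,x^*)=\sup\{\langle s^*,x\rangle+\langle x^*,s\rangle-\langle s^*,s\rangle:(s,s^*)\in G(S)\}$$
*satisfies $\varphi_S(x,x^*)\ge\langle x^*,x\rangle$, with equality exactly on $G(S)$.*

Put $V=\operatorname{cl}(\operatorname{Im}(A^*))\subseteq X^*$ and define $\rho:X\to V^*$ by $\langle\rho x,v\rangle=\langle v,x\rangle$.

**Lemma 1.** *The following statements are equivalent.*

*(a)* $\operatorname{Im}(A^{**})=\operatorname{Im}(A)$,

*(b) $\rho$ is surjective,*

*(c) $\operatorname{cl}(A(B_X))$ is weakly compact and contained in $\operatorname{Im}(A)$.*

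**Proof.** One has $A^{**}x^{**}=Ax$ exactly when $x^{**}$ and $x$ agree on $V$, and every element of $V^*$ is the restriction of some $x^{**}\in X^{**}$. This gives $(a)\Leftrightarrow(b)$. By Goldstine's theorem, the weak$^*$ compact set $A^{**}(B_{X^{**}})$ is the weak$^*$ closure of $A(B_X)$ in $Y^{**}$. It lies in $Y$ exactly when $\operatorname{cl}(A(B_X))$ is weakly compact, and then the two sets coincide. This gives $(a)\Leftrightarrow(c)$. $\square$

**Lemma 2.** *Let $L:X\to Z$ be linear, continuous and not surjective. There is a unit vector $z\in Z$ such that for every $\tau>0$ some $z^*\in Z^*$ satisfies $\langle z^*,z\rangle=1$ and $\|L^*z^*\|\le\tau$.*

**Proof.** If the sets $\operatorname{cl}(L(nB_X))$, $n\in\mathbb N$, covered $Z$, one of them would have an interior point, and the proof of the open mapping theorem would make $L$ surjective. Their union is a cone, so some unit vector $z$ lies outside it. Separate $z$ strictly from $\operatorname{cl}(L(nB_X))$, where $n\ge1/\tau$, and normalize the functional. $\square$

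**Lemma 3.** *(i) A monotone operator with bounded domain is $3^*$-monotone.*

*(ii)* (cf. [6]) *Let $T_1$ be maximal monotone on a closed subspace $Y_1\subseteq Y$. Then the set $\{(y,y^*)\in Y_1\times Y^*:y^*|_{Y_1}\in T_1(y)\}$ is maximal monotone in $Y\times Y^*$.*

*(iii) A non-empty monotone set $M\subseteq Y\times Y^*$ with bounded separable domain has a maximal monotone extension with bounded domain.*

**Proof.** $(i)$ In the notation of Definition 1, fix $w^*\in T(v)$. On $G(T)$ we have $\langle y^*-v^*,y-v\rangle\ge\langle w^*-v^*,y-v\rangle$, and the right-hand side is bounded.

$(ii)$ The set is monotone and invariant under adding elements of $Y_1^\perp$ to the second component. Hence a pair $(y,y^*)$ monotonically related to it has $y\in Y_1$, and the maximality of $T_1$ applies.

$(iii)$ By $(ii)$ we may assume $Y$ separable. After translating and rescaling the first component, the domain of $M$ lies in $B_Y$ and $M$ contains a pair $(0,y_0^*)$. Write $\{y:\|y\|\ge4\}$ as a union of sets $U_1,U_2,\dots$ of diameter at most $1$, and fix $1=r_0<r_1<\dots<2$. We construct monotone sets $M=M_0\subseteq M_1\subseteq\dots$ such that the domain of $M_n$ lies in $r_nB_Y$ and no element of $U_n\times Y^*$ is monotonically related to $M_n$.

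If no element of $U_n\times Y^*$ is monotonically related to $M_{n-1}$, put $M_n=M_{n-1}$. Otherwise take such an element $(y,y^*)$ and a unit functional $f$ with $\langle f,y\rangle=\|y\|$. Put $t=r_n/\|y\|\in(0,1)$, $w=ty$ and $w^*=ty^*+(1-t)y_0^*$. For $(v,v^*)\in M_{n-1}$ we have
$$\langle w^*-v^*,w-v\rangle=t\langle y^*-v^*,y-v\rangle+(1-t)\langle y_0^*-v^*,-v\rangle-t(1-t)\langle y^*-y_0^*,y\rangle.$$
This is bounded below on $M_{n-1}$, while $\langle f,w-v\rangle\ge r_n-r_{n-1}$. Therefore $M_n=M_{n-1}\cup\{(w,w^*+sf):s\ge s_0\}$ is monotone for large $s_0$. If a pair with first component $y'$ is monotonically related to $M_n$, letting $s\to\infty$ gives $\langle f,y'\rangle\le r_n<2$. Since $f\ge3$ on $U_n$, we get $y'\notin U_n$.

Every maximal monotone extension of $\bigcup_nM_n$ has its domain in $4B_Y$. $\square$

## 3 Maximal monotone precompositions with a countable range

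In this section $X$ is separable and $\operatorname{Im}(A^{**})\ne\operatorname{Im}(A)$. We prove the following statement.

**Theorem 1.** *Let $X$ be separable and $\operatorname{Im}(A^{**})\ne\operatorname{Im}(A)$. There is a maximal monotone operator $T:Y\to2^{Y^*}$ with bounded domain such that*

*(i) $T_A$ is maximal monotone,*

*(ii) $G(T_A)=\{(u_m+h,x_m^*):m\in\mathbb N,\ h\in\ker A\}$ for some sequences satisfying $\|u_m\|<1$, $\|x_m^*\|\ge1$ and $\|x_m^*-x_l^*\|\ge1$ whenever $m\ne l$,*

*(iii) $0\in\operatorname{int}(R(T))$ if $A$ is not surjective.*

### 3.1 Construction of the graph

For $\xi\in X^{**}$ and $y^*\in Y^*$ write
$$[y^*,\xi]=\langle\xi,A^*y^*\rangle,\qquad q(\xi,y^*)=[y^*,\xi].$$
Thus $q$ is a quadratic form on $X^{**}\times Y^*$, and $[y^*,x]=\langle y^*,Ax\rangle$ for $x\in X$. Fix a countable dense $\mathbb Q$-linear subspace $X_0\subseteq X$.

**Lemma 4.** *There are a unit vector $\zeta\in X^{**}$, a vector $\bar y\in Y$ and a countable $\mathbb Q$-linear subspace $E\subseteq Y^*$ with the following properties.*

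*(i) For every $\tau>0$ there is a sequence $(v_k^*)\subseteq E$ such that $[v_k^*,\zeta]\to1$ and $(A^*v_k^*)$ converges weak$^*$ to a functional of norm at most $\tau$. If $A$ is not surjective, one has in addition $\langle v_k^*,\bar y\rangle=1$ for all $k$.*

*(ii) If $x\in X$, $t\in\mathbb R$ and $[e,x+t\zeta]=0$ for all $e\in E$, then $t=0$ and $Ax=0$.*

**Proof.** By Lemma 1, $\rho$ is not surjective. Let $\phi\in V^*$ be the unit vector given by Lemma 2 and let $\zeta$ be a norm-preserving extension of $\phi$ to $X^*$. For $\tau>0$ take $v^{**}\in V^{**}$ with $\langle v^{**},\phi\rangle=1$ and $\|\rho^*v^{**}\|\le\tau$. By Goldstine's theorem and the density of $\operatorname{Im}(A^*)$ in $V$, some bounded sequence $(A^*v_k^*)$ converges to $v^{**}$ on the countable set $\{\phi\}\cup\rho(X_0)$. Then $[v_k^*,\zeta]\to1$ and $A^*v_k^*\to\rho^*v^{**}$ weak$^*$.

If $A$ is surjective, put $\bar y=0$. Otherwise let $\bar y$ be given by Lemma 2 for $L=A$, and replace $v_k^*$ by $v_k^*+(1-\langle v_k^*,\bar y\rangle)f_k$. Here $\langle f_k,\bar y\rangle=1$ and $\|A^*f_k\|$ is so small that $A^*v_k^*$ changes by at most $1/k$.

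Let $E$ be the $\mathbb Q$-linear hull of these sequences for $\tau=1,1/2,1/3,\dots$ and of a countable set separating the points of the separable space $\operatorname{Im}(A)$. Then $(i)$ holds. Under the hypothesis of $(ii)$, passing to the limit along the sequences gives $|t|\le\|x\|/n$ for every $n$. Hence $t=0$, and then $Ax=0$. $\square$

Call a triple $b=(a,\varepsilon,e)\in X_0\times\mathbb Q\times E$ a *test* if $\varepsilon>0$ and $\|a\|+2\varepsilon<1$. Put $\xi=a+\varepsilon\zeta$. Inside $q$, the letter $b$ stands for the pair $(\xi,e)$. The tests form a countable set, closed under convex combinations with rational coefficients.

The graph will consist of sequences attached to the tests. In the next lemma, the parameter $\eta$ determines which pairs a sequence excludes from monotone extensions. The parameter $N$ serves to make it compatible with the other sequences.

**Lemma 5.** *Let $b=(a,\varepsilon,e)$ be a test, $\eta\in\mathbb R$, $\delta\in(0,1]$, and let $N$ be an integer with $N\varepsilon>2|\eta|+3$. There are $w^*\in X^*$ with $\|w^*\|\le\delta$ and a sequence of pairs $(s_k,s_k^*)\in X_0\times E$ such that*
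$$\|s_k-a\|<2\varepsilon,\qquad [e',s_k]\to[e',\xi]\quad\forall e'\in E, \tag{2}$$
$$[s_k^*-e,x+t\zeta]\to\langle w^*,x\rangle-Nt\quad\forall x\in X\ \ \forall t\in\mathbb R, \tag{3}$$
$$[s_k^*-e,s_k]\to-\eta. \tag{4}$$
*If $A$ is not surjective, one has in addition $\langle s_k^*-e,\bar y\rangle=-N$.*

**Proof.** Take $(v_k^*)$ from Lemma 4 for $\tau=\delta/N$ and let $z^*$ be the weak$^*$ limit of $(A^*v_k^*)$. By Goldstine's theorem there are $g_k\in B_X$ with $[e',g_k]\to[e',\zeta]$ for all $e'\in E$. Passing to a subsequence of $(v_k^*)$, we may assume $|[v_k^*,g_k]-\langle z^*,g_k\rangle|\le1/k$. Next choose $r(k)\ge k$ with $|[v_k^*,g_{r(k)}-\zeta]|\le1/k$. The numbers
$$\alpha_k=N[v_k^*,a+\varepsilon g_k],\qquad \beta_k=N\varepsilon[v_k^*,g_{r(k)}-g_k]$$
satisfy $\limsup|\alpha_k|\le1$ and $\liminf\beta_k\ge N\varepsilon-1>2(|\eta|+1)$. After discarding finitely many terms, $t_k=(\eta-\alpha_k)/\beta_k$ is defined and $|t_k|<1/2$. Put
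$$s_k=a+\varepsilon\big((1-t_k)g_k+t_kg_{r(k)}\big),\qquad s_k^*=e-Nv_k^*,\qquad w^*=-Nz^*.$$
Then (2), (3) and the assertion on $\bar y$ hold, and $[s_k^*-e,s_k]=-\alpha_k-t_k\beta_k=-\eta$. Finally move the $s_k$ into $X_0$ by perturbations that tend to $0$ and preserve the strict inequality in (2). Since $(A^*s_k^*)$ is bounded, the limits are unchanged. $\square$

Let $p'=(a'+\varepsilon'\zeta,e')$ with $a'\in X$, $\varepsilon'\in\mathbb R$ and $e'\in E$. Writing $s_k^*-e'=(e-e')+(s_k^*-e)$, we obtain from (2)–(4)
$$\lim_kq\big((s_k,s_k^*)-p'\big)=q(b-p')-\eta+N\varepsilon'-\langle w^*,a'\rangle. \tag{5}$$

Enumerate the tests as $b_j=(a_j,\varepsilon_j,e_j)$, $j\in\mathbb N$, each test occurring infinitely often, and put $\xi_j=a_j+\varepsilon_j\zeta$. We proceed by induction, starting with $N_0=1$. At stage $n$ we first choose $\eta_n$ and $N_n$ and apply Lemma 5 to $b_n$, $\eta_n$, $\delta=1/n$ and $N_n$. We call the resulting sequence the *$n$-th family*, denote its functional by $w_n^*$, and write $\Lambda_n(p')$ for its limit (5). Then we select one pair from each of the first $n$ families.

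For all the pairs $p$ selected so far and all the families $i,j$ defined so far, we maintain the inequalities
$$q(p-b_j)>\eta_j+\frac1j,\qquad \Lambda_i(b_j)>\eta_j+\frac1j. \tag{6}$$

*Choice of the $n$-th family.* Put $\eta_1=0$ and, for $n\ge2$,
$$\eta_n=\min\Big(\{q(p-b_n):p\text{ already selected}\}\cup\{\Lambda_i(b_n):i<n\}\Big)-\frac2n. \tag{7}$$
The minimum is taken over a finite set. This choice gives (6) for $j=n$, all selected $p$ and all $i<n$. Let $C_n=|\eta_n|+\|A^*e_n\|+|\langle e_n,\bar y\rangle|+2$, and take an integer $N_n\ge\max\{16C_n,8N_{n-1}\}$ such that
$$N_n\varepsilon_n>2|\eta_n|+3,\qquad N_n\varepsilon_j>\eta_n+\eta_j+2-q(b_n-b_j)\quad\forall j\le n.$$
By (5), $\Lambda_n(b_j)>\eta_j+1$ for $j\le n$, so (6) holds for $i=n$, too.

*Selection of the pairs.* For $i=1,\dots,n$ in turn, select a term $p=(u,u^*)$ of the $i$-th family, of larger index than those already taken from it, such that

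$(P_1)$ $q(p-b_j)>\eta_j+1/j$ for all $j\le n$,

$(P_2)$ $q(p-p')>0$ and $|[u^*,u']|\le N_i$ for every previously selected $p'=(u',u'^*)$,

$(P_3)$ $|q(p)|\le N_i/16$ and $-2N_i\le[u^*,\zeta]\le-N_i/2$,

$(P_4)$ $\|A^*u^*-A^*u'^*\|\ge1$ for every $(u',u'^*)$ previously selected from the same family.

These are finitely many conditions, and we check that each holds for all terms of sufficiently large index. Note that $\|u'\|<1$ by (2).

Condition $(P_1)$ follows from the second inequality in (6). For $(P_2)$, formula (5) and the first inequality in (6) give
$$\Lambda_i(p')=q(b_i-p')-\eta_i-\langle w_i^*,u'\rangle>0,$$
while $[u^*,u']$ tends to $[e_i,u']+\langle w_i^*,u'\rangle$, which has modulus less than $C_i$. For $(P_3)$, the two quantities tend to $q(b_i)-\eta_i$ and $[e_i,\zeta]-N_i$, and both $|q(b_i)-\eta_i|$ and $|[e_i,\zeta]|$ are less than $C_i\le N_i/16$. For $(P_4)$, the weak$^*$ limit of $A^*u^*$ is $A^*e_i+w_i^*$, of norm less than $C_i$, whereas $\|A^*u'^*\|\ge N_i/2\ge8C_i$ by $(P_3)$. The weak$^*$ lower semicontinuity of the norm yields $(P_4)$.

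This completes the induction. List the selected pairs in the order of their selection as $p_m=(u_m,u_m^*)$, $m\in\mathbb N$. Let $I_j$ be the infinite set of those $m$ for which $p_m$ was taken from the $j$-th family. Put $x_m^*=A^*u_m^*$, and $\nu_m=N_j$ for $m\in I_j$.

Each $\Lambda_i(b_j)$ is a limit of numbers $q(p_m-b_j)$. Hence (6) and (7) imply
$$\eta_j\le\inf_mq(p_m-b_j)\le\eta_j+\frac2j\qquad\forall j\ge2. \tag{8}$$

### 3.2 Maximal monotonicity for $T_A$

**Proposition 3.** *The set $G=\{(u_m+h,x_m^*):m\in\mathbb N,\ h\in\ker A\}$ is maximal monotone in $X\times X^*$.*

**Proof.** It is monotone by $(P_2)$. Let $(x,x^*)$ be monotonically related to $G$. Varying $h$ shows that $x^*$ vanishes on $\ker A$. We shall represent $Ax$ as an average of the points $Au_m$ and then prove that the average has a single term.

*Step 1. An inequality for every test.* For a test $b=(a,\varepsilon,e)$ define
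$$F_m(b)=[u_m^*,u_m-a-\varepsilon\zeta]+[e,x-u_m]+\langle x^*,a-x\rangle-2\varepsilon\|x^*\|.$$
This is an affine function of $(a,\varepsilon,e)$, and $F_m(b)=q(p_m-b)-H(b)$, where
$$H(b)=[e,\xi-x]+\langle x^*,x-a\rangle+2\varepsilon\|x^*\|.$$
If $b_j=b$ and $m\in I_j$, then
$$0\le\langle x_m^*-x^*,u_m-x\rangle=[e,u_m-x]+[u_m^*-e,u_m]-[u_m^*-e,x]+\langle x^*,x-u_m\rangle.$$
Letting $m\to\infty$ in $I_j$ and using (2)–(4), we get $\eta_j\le H(b)+\|x\|/j$. As $b=b_j$ for arbitrarily large $j$, (8) yields
$$-\infty<\inf_mF_m(b)\le0\qquad\text{for every test }b. \tag{9}$$

*Step 2. Averaging.* We claim that for every $n$ there is a finitely supported probability vector $(\lambda_m^n)_m$ with
$$\sum_m\lambda_m^nF_m(b_i)<\frac1n,\qquad i=1,\dots,n. \tag{10}$$
Otherwise the convex hull of the vectors $(F_m(b_i))_{i\le n}$, $m\in\mathbb N$, misses the open convex set $(-\infty,1/n)^n$. Separation gives a probability vector $t\in\mathbb R^n$ with $\sum_it_iF_m(b_i)\ge1/n$ for all $m$. By (9) there is $K>0$ with $F_m(b_i)\ge-K$ for all $m$ and all $i\le n$. For $\sigma\in(0,1)$ choose a rational probability vector $t'\ge(1-\sigma)t$. The test $b=\sum_it_i'b_i$ satisfies $F_m(b)\ge(1-\sigma)/n-\sigma K$ for all $m$. For small $\sigma$ this contradicts (9).

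*Step 3. Passing to the limit.* Put $c=|\langle x^*,x\rangle|+\|x^*\|$. For $e\in E$ the triple $(0,1/4,e)$ is a test, and $(P_3)$ gives
$$F_m(0,1/4,e)\ge\frac{\nu_m}{16}+[e,x-u_m]-c. \tag{11}$$
By (10) and (11) with $e=0$, the sums $\sum_m\lambda_m^n\nu_m$ are bounded in $n$. Pass to a subsequence along which $\lambda_m^n\to\lambda_m$ for every $m$ and
$$\sum_{m\in I_j}\lambda_m^n\to\gamma_j+\sum_{m\in I_j}\lambda_m\qquad\text{for every }j.$$
Fatou's lemma gives $\gamma_j\ge0$ and $\sum_m\lambda_m\nu_m<\infty$. Since $N_j\to\infty$, the mass which $\lambda^n$ puts on $\bigcup_{j>J}I_j$ tends to $0$ as $J\to\infty$, uniformly in $n$. Therefore $\sum_m\lambda_m+\sum_j\gamma_j=1$.

For $e\in E$ the sequence $([e,u_m])_m$ is bounded and tends to $[e,\xi_j]$ along $I_j$. Consequently
$$\sum_m\lambda_m^n[e,x-u_m]\to\Big[e,\ x-\sum_m\lambda_mu_m-\sum_j\gamma_ja_j-\Big(\sum_j\gamma_j\varepsilon_j\Big)\zeta\Big].$$
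By (10) and (11), this limit is at most $c$ for every $e\in E$. Being $\mathbb Q$-linear in $e$, it vanishes. Lemma 4$(ii)$ gives $\sum_j\gamma_j\varepsilon_j=0$, so all the $\gamma_j$ are zero. The same lemma then shows that
$$\sum_m\lambda_m=1,\qquad x-\sum_m\lambda_mu_m\in\ker A. \tag{12}$$

For each test $b$ the sequence $(F_m(b))_m$ is bounded below. By (10), (12) and Fatou's lemma, the series $\sum_m\lambda_mF_m(b)$ converges absolutely and has a non-positive sum. Take $b=(a,\varepsilon,0)$ and let $\varepsilon\downarrow0$, using $\sum_m\lambda_m|[u_m^*,\zeta]|\le2\sum_m\lambda_m\nu_m<\infty$. Since $\langle x^*,x\rangle=\sum_m\lambda_m\langle x^*,u_m\rangle$, we obtain
$$\sum_m\lambda_m\langle x_m^*-x^*,u_m-a\rangle\le0\qquad\forall a\in X_0\text{ with }\|a\|<1, \tag{13}$$
where the series converges absolutely.

*Step 4. The average has one term.* Put $c_{ml}=\langle x_m^*-x^*,u_m-u_l\rangle$. Then $c_{ll}=0$ and $c_{ml}+c_{lm}=q(p_m-p_l)$. For $m>l$, conditions $(P_2)$ and $(P_3)$ give $c_{ml}\ge-2(\nu_m+\|x^*\|)$. Thus, for $l\le L$, inequality (13) with $a=u_l$ implies
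$$\sum_{m\le L}\lambda_mc_{ml}\le2\sum_{m>L}\lambda_m(\nu_m+\|x^*\|).$$
Multiplying by $\lambda_l$ and summing over $l\le L$, we get
$$\sum_{l<m\le L}\lambda_l\lambda_m\,q(p_m-p_l)\le2\sum_{m>L}\lambda_m(\nu_m+\|x^*\|).$$
The right-hand side tends to $0$ as $L\to\infty$, and $q(p_m-p_l)>0$ for $l<m$. Hence $\lambda_m=1$ for some $m$, and (12) gives $x\in u_m+\ker A$.

Now (13) says that $\langle x_m^*-x^*,u_m-a\rangle\le0$ for $a$ in a dense subset of $B_X$. As $\|u_m\|<1$, this forces $x^*=x_m^*$. Therefore $(x,x^*)\in G$. $\square$

**Proof of Theorem 1.** The set $M=\{(Au_m,u_m^*):m\in\mathbb N\}$ is monotone by $(P_2)$. If $A$ is not surjective, then for $m\in I_j$ Lemma 5 and $(P_3)$ give
$$\langle u_m^*,Au_m-\bar y\rangle=q(p_m)+N_j-\langle e_j,\bar y\rangle\ge\tfrac78N_j\ge1.$$
In this case we add to $M$ all the pairs $(\bar y,y^*)$ with $\|y^*\|\le1/(\|A\|+\|\bar y\|)$. By the last inequality $M$ remains monotone.

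By Lemma 3$(iii)$, $M$ extends to a maximal monotone operator $T$ with bounded domain, and $(iii)$ holds. The monotone set $G(T_A)$ contains $G$, so it equals $G$ by Proposition 3. This proves $(i)$ and the formula in $(ii)$.

By $(P_3)$, $\|x_m^*\|\ge\nu_m/2\ge1$. Values from the same family are at distance at least $1$ by $(P_4)$. If $\nu_l<\nu_m$, then $\nu_m\ge8\nu_l$, and evaluation at $\zeta$ gives $\|x_l^*-x_m^*\|\ge\nu_m/2-2\nu_l\ge1$. $\square$

Taking $Y=X$ and $A$ the identity, we obtain the following special case.

**Corollary 1.** *Every separable non-reflexive Banach space carries a maximal monotone operator whose graph is a sequence $(u_m,x_m^*)$ with $\|u_m\|<1$ and $\|x_m^*-x_l^*\|\ge1$ for $m\ne l$.*

## 4 Brézis-Haraux-type approximation of the range of the precomposition

In this section $X$ is an arbitrary Banach space unless otherwise stated.

### 4.1 The mappings with property $(BH)$

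We first extend Proposition 1 beyond reflexive spaces.

**Theorem 2.** *If $\operatorname{Im}(A)=Y$ or $\operatorname{Im}(A^{**})=\operatorname{Im}(A)$, then $A$ has property $(BH)$.*

**Proof.** If $A$ is surjective, then $R(T_A)=A^*(R(T))$. Assume $\operatorname{Im}(A^{**})=\operatorname{Im}(A)$, so that $\rho$ is surjective. Let $T$ be $3^*$-monotone with $T_A$ maximal monotone, and fix $v^*\in R(T)$ and $x_0\in D(T_A)$. The operator $S=T_A(x_0+\cdot)-A^*v^*$ is maximal monotone and $R(S)\subseteq V$. By Definition 1 there is $C>0$ with $\langle s^*,s\rangle\ge-C$ on $G(S)$. For the first equality in (1) it is enough to show $0\in\operatorname{cl}(R(S))$.

Fix $t>0$ and define on $V\times V^*$ the convex functions
$$f(v,\phi)=\sup_{(s,s^*)\in G(S)}\{\langle\phi,s^*\rangle+\langle v,s\rangle-\langle s^*,s\rangle\},\qquad g(v,\phi)=\frac1{2t}\|v\|^2+\frac t2\|\phi\|^2.$$
We have $f(v,\rho x)=\varphi_S(x,v)$. By Proposition 2 and the surjectivity of $\rho$, it follows that $f(v,\phi)\ge\langle\phi,v\rangle$ everywhere and $f(s^*,\rho s)=\langle s^*,s\rangle$ for $(s,s^*)\in G(S)$. Thus $f$ is proper and $f+g\ge0$. As $g$ is finite and continuous, Fenchel's duality theorem (cf. [16]) provides $(\psi,v^{**})\in V^*\times V^{**}$ with
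$$f^*(\psi,v^{**})+\frac t2\|\psi\|^2+\frac1{2t}\|v^{**}\|^2\le0. \tag{14}$$

Choose $x\in X$ with $\rho x=\psi$ and put $x^*=\rho^*v^{**}$. Restricting the supremum that defines $f^*$ to the points $(s^*,\rho s)$ with $(s,s^*)\in G(S)$, we get
$$f^*(\psi,v^{**})\ge\varphi_S(x,x^*)\ge\langle x^*,x\rangle=\langle v^{**},\psi\rangle\ge-\frac t2\|\psi\|^2-\frac1{2t}\|v^{**}\|^2.$$
By (14) all these inequalities are equalities. Hence $(x,x^*)\in G(S)$ and
$$\|x^*\|^2\le\|v^{**}\|^2\le-2t\langle x^*,x\rangle\le2tC.$$
As $t>0$ was arbitrary, $0\in\operatorname{cl}(R(S))$.

If $\operatorname{int}(A^*(R(T)))$ is empty, so is $\operatorname{int}(R(T_A))$. Otherwise $V=X^*$, and the surjectivity of $\rho$ means that $X$ is reflexive. Proposition 1 then gives the second equality in (1). $\square$

For separable $X$ no further mapping can be added.

**Theorem 3.** *Let $X$ be a separable Banach space, $Y$ a Banach space and $A:X\to Y$ linear and continuous. The following statements are equivalent.*

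*(a) $\operatorname{Im}(A)=Y$ or $\operatorname{Im}(A^{**})=\operatorname{Im}(A)$,*

*(b) $A$ has property $(BH)$,*

*(c) $A^*(\operatorname{int}(R(T)))\subseteq\operatorname{cl}(R(T_A))$ for every maximal monotone $T:Y\to2^{Y^*}$ with bounded domain such that $T_A$ is maximal monotone.*

**Proof.** Theorem 2 gives $(a)\Rightarrow(b)$, and Lemma 3$(i)$ gives $(b)\Rightarrow(c)$. If $(a)$ fails, the operator $T$ of Theorem 1 satisfies $0\in\operatorname{int}(R(T))$, while every element of $R(T_A)$ has norm at least $1$. So $(c)$ fails. $\square$

*Example 1.* Consider the compact injective mapping $A:c_0\to\ell^2$, $Ax=(x_n/n)_n$. The sequence $(1/n)_n$ lies in $\operatorname{Im}(A^{**})\setminus\operatorname{Im}(A)$, so Theorem 1 applies. A maximal monotone operator with bounded domain on a reflexive space is surjective (cf. [12]). Hence $A^*(R(T))=\operatorname{Im}(A^*)$ is a dense subspace of $\ell^1$, whereas $R(T_A)$ is countable and its points are at mutual distance at least $1$.

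The same formula defines a mapping $\ell^\infty\to\ell^2$ that sends the unit ball onto a compact set. By Lemma 1 and Theorem 2, this extension of $A$ has property $(BH)$.

*Example 2.* The unit balls of $L^\infty(0,1)$ and $BV(0,1)$ are weakly compact in $L^2(0,1)$, and the unit ball of $\ell^1$ is weakly compact in $\ell^2$. These three embeddings therefore have property $(BH)$. The embeddings of the separable spaces $C[0,1]$ and $W^{1,1}(0,1)$ into $L^2(0,1)$ do not have it, since the closures of their unit balls contain functions with a jump.

*Remark 1.* Every maximal monotone operator on a reflexive space is of type $(D)$ (cf. [12]). Example 1 thus shows that the hypothesis "$T_A$ is of type $(D)$" in [4, Theorem 3] cannot be replaced by "$T$ is maximal monotone of type $(D)$ and $T_A$ is maximal monotone".

*Remark 2.* If $A$ is the inclusion of a proper closed subspace which is separable and non-reflexive, then $A^*$ is open. The operator of Theorem 1 then violates both equalities in (1).

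### 4.2 The sum of two maximal monotone operators

The construction also settles the corresponding question for sums, with no separability assumption.

**Corollary 2.** *A Banach space $X$ is reflexive if and only if*
$$\operatorname{cl}(R(T_1)+R(T_2))=\operatorname{cl}(R(T_1+T_2)) \tag{15}$$
*for all maximal monotone and $3^*$-monotone operators $T_1,T_2$ on $X$ whose sum is maximal monotone.*

**Proof.** For reflexive $X$, apply Proposition 1 with $Y=X\times X$, $Ax=(x,x)$ and $T(x,y)=T_1(x)\times T_2(y)$.

If $X$ is not reflexive, it has a separable non-reflexive closed subspace $X_1$. Let $S_1$ be the operator on $X_1$ given by Corollary 1, and let $S$ be its extension to $X$ from Lemma 3$(ii)$. Then $S$ is maximal monotone and, having bounded domain, $3^*$-monotone. Its values are convex, so $S+S=2S$ is maximal monotone.

The set $R(S)=\{x^*\in X^*:x^*|_{X_1}\in R(S_1)\}$ is closed. If (15) held for $T_1=T_2=S$, then $R(S)$, and hence $R(S_1)$, would be closed under taking midpoints. This is impossible for an infinite set whose points are at mutual distance at least $1$. $\square$

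## 5 Conclusions

The reflexivity assumption in [4, Corollary 2] can be replaced by the condition that $A$ is surjective or $\operatorname{Im}(A^{**})=\operatorname{Im}(A)$. For separable $X$ this condition is also necessary, even if only maximal monotone operators $T$ with bounded domain are considered. For every other mapping on such a space, a maximal monotone precomposition can have a countable, uniformly discrete range which stays away from a point of $A^*(\operatorname{int}(R(T)))$. Whether the condition is necessary for non-separable $X$ remains open. For sums of two operators, the closure formula characterizes reflexivity among all Banach spaces.

## References

[1] Bauschke, H.H., Borwein, J.M., Wang, X., Yao, L. (2012): *Construction of pathological maximally monotone operators on non-reflexive Banach spaces*, Set-Valued and Variational Analysis 20, pp. 387–415.

[2] Borwein, J.M., Fitzpatrick, S., Vanderwerff, J. (1994): *Examples of convex functions and classifications of normed spaces*, Journal of Convex Analysis 1, pp. 61–73.

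[3] Boţ, R.I. (2026): *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[4] Boţ, R.I., Grad, S.-M., Wanka, G. (2005): *Maximal monotonicity for the precomposition with a linear operator*, Preprint 2005-10, Fakultät für Mathematik, Technische Universität Chemnitz.

[5] Brézis, H., Haraux, A. (1976): *Image d'une somme d'opérateurs monotones et applications*, Israel Journal of Mathematics 23, pp. 165–186.

[6] Bueno, O., Svaiter, B.F. (2011): *A non-type (D) operator in $c_0$*, arXiv:1103.2349.

[7] Fitzpatrick, S. (1988): *Representing monotone operators by convex functions*, Proceedings of the Centre for Mathematical Analysis 20, Australian National University, Canberra, pp. 59–65.

[8] Gossez, J.-P. (1972): *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proceedings of the American Mathematical Society 35, pp. 88–92.

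[9] Gossez, J.-P. (1976): *On a convexity property of the range of a maximal monotone operator*, Proceedings of the American Mathematical Society 55, pp. 359–360.

[10] James, R.C. (1964): *Weak compactness and reflexivity*, Israel Journal of Mathematics 2, pp. 101–119.

[11] Pennanen, T. (2001): *On the range of monotone composite mappings*, Journal of Nonlinear and Convex Analysis 2(2), pp. 193–202.

[12] Phelps, R.R. (1997): *Lectures on maximal monotone operators*, Extracta Mathematicae 12(3), pp. 193–230.

[13] Riahi, H. (1996): *On the range of the sum of monotone operators in general Banach spaces*, Proceedings of the American Mathematical Society 124(11), pp. 3333–3338.

[14] Simons, S., Zălinescu, C. (2004): *A new proof for Rockafellar's characterization of maximal monotone operators*, Proceedings of the American Mathematical Society 132, pp. 2969–2972.

[15] Yang, W. (2026): *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.

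[16] Zălinescu, C. (2002): *Convex analysis in general vector spaces*, World Scientific, Singapore.
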